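# Probability-1 global convergence of the grey wolf optimizer for generic objective functions, without stagnation assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shi studied the global convergence of the grey wolf optimizer (GWO) with its three leaders frozen, and left the original algorithm open. This paper treats the original algorithm on $\mathbb R^D$, with any population size and any location of the optimum. First, probability-1 global convergence is proved under an explicit condition at finitely many points. Then, it is deduced that in every dimension the GWO converges globally on a dense $G_\delta$ set of coercive $C^1$ objectives. In the plane, it converges on almost every linear perturbation of every $C^2$ objective of superlinear growth. Some objectives must be excluded. Finally, for an optimum off the coordinate hyperplanes and $D\ge2$, the final error of $N$ agents after $T$ iterations is shown to have exact order $N^{-1/D}T^{-1}$, under a growth condition and once the leaders are good enough.

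## 1. Introduction

The grey wolf optimizer [1] is a widely used meta-heuristic whose search agents are resampled around three leaders. Wang and Shi analyzed its sampling distribution [2] and its global convergence [3] under the *stagnation assumption* that the leaders never move. Using the criteria of Solis and Wets [4], they concluded that a neighborhood of the optimum is found with probability tending to 1. They expected the same of the original GWO and left the proof for future work.

Convergence of the original GWO has also been asserted from Markov chain and martingale models [5, 6]. By Remark 1 below, such a statement cannot hold for all smooth objectives. Experiments show a bias towards the origin [7, 8] and convergence to non-optimal points [9].

Related effects are known for other swarms. Schmitt and Wanka [10] proved that particle swarm optimization finds local optima in one dimension, and modified the algorithm for higher dimensions. Raß, Schmitt and Wanka [11] explained its failures, under modelling assumptions, by coordinates that shrink until they no longer affect any comparison. Invariant coordinate subspaces of another swarm method are studied in [12].

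The mechanism of [11] is also the main obstacle for the GWO, and we follow that paper in tracking such coordinates on a logarithmic scale. The new step is to prove that a coordinate which has lost its influence shrinks more slowly than the remaining fitness gap, so that it regains its influence. This gives convergence even though the search space contains invariant hyperplanes that miss the optimum.

Section 2 recalls the algorithm, and section 3 states the results. Section 4 gives the probability-1 global convergence analysis. Section 5 discusses the convergence rate, and section 6 concludes. Proofs omitted from the text are in the Appendix.

## 2. A summary of the GWO

There are $N\ge3$ agents $x_i(t)\in\mathbb R^D$. For $1\le t<T$ they move by

$$x_{ij}(t+1)=\frac13\sum_{k=1}^3\Big(p_{kj}(t)+A_k\,|C_kp_{kj}(t)-x_{ij}(t)|\Big).\tag{2.1}$$

Here $A_k\sim U[-a(t),a(t)]$ and $C_k\sim U[0,2]$ are drawn independently for every $i,j,k,t$, and $a(t)=2(1-t/T)$. We also allow $T=\infty$, which means $a\equiv2$.

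The leaders $p_1,p_2,p_3$ start as the best three agents. After each move the new positions are examined one by one, and a position $x$ replaces $p_k$ for the least $k$ with $f(x)<f(p_k)$. In [3] the displaced leader is discarded. Our results also hold if the leaders are instead moved down one rank. Under both rules:

- **(L1)** $p_1(t)$ is a best point found so far, and $f(p_k(t))$ is nonincreasing in $t$ and nondecreasing in $k$.
- **(L2)** For $k=2,3$, if $f(x_i(t+1))\ge f(p_{k-1}(t))$, then $f(p_k(t+1))\le f(x_i(t+1))$.
- **(L3)** Hence, after three points with nondecreasing values are visited at increasing times, $f(p_3)$ is at most the third value.

Table I Nomenclature

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Maximum norm, also used for balls |
| $\mathbb P_T$, $\mathcal F_t$ | Law of the run with $T$ iterations; history up to $t$ |
| $E_I$ | Subspace $\{x:x_j=0\text{ for }j\notin I\}$, where $I\subseteq\{1,\dots,D\}$ |
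| $x_I$, $J$ | Projection of $x$ onto $E_I$; complement of $I$ |
| $I(z)$ | Support $\{j:z_j\ne0\}$ |
| $M_{ij}(t)$ | Largest modulus among $x_{ij}(t),p_{1j}(t),p_{2j}(t),p_{3j}(t)$ |
| $c$, $C$ | Positive constants that may change from line to line |

## 3. Mathematical modelling of GWO global convergence without stagnation assumption

### 3.1 Problem formulation

Throughout, $f$ is continuous and coercive, that is, $f(x)\to\infty$ as $\|x\|\to\infty$. The leaders therefore stay in a bounded set. Put $f^*=\min f$ and $S_\varepsilon=\{f\le f^*+\varepsilon\}$. For $T=\infty$, put $L=\lim_t f(p_1(t))$.

Initial populations are assumed to have no zero coordinate, which holds almost surely under uniform initialization. All later coordinates are then almost surely nonzero.

The GWO is called *globally convergent on $f$* if, for every $N\ge3$, every such initial population and every $\varepsilon>0$,

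$$\mathbb P_\infty\{L=f^*\}=1\qquad\text{and}\qquad\lim_{T\to\infty}\mathbb P_T\{p_1(T)\in S_\varepsilon\}=1.\tag{3.1}$$

The first statement implies the second. Indeed, $U[-a(t),a(t)]$ is at total variation distance $t/T$ from $U[-2,2]$. So the first $n$ iterations under $\mathbb P_T$ and $\mathbb P_\infty$ can be coupled to agree with probability at least $1-3NDn^2/T$, and (L1) applies.

### 3.2 Main results

Two difficulties arise when the leaders move. First, the samples depend on the whole history through $f$. Second, each $E_I$ is invariant under (2.1), and the steps transverse to $E_I$ shrink as the population approaches it. The following points are therefore possible traps.

A point $z$ is a *false minimizer* if $f(z)=\min_{E_{I(z)}}f>f^*$. We call $f$ *regular* if it is $C^1$, its false minimizers have distinct values, and each false minimizer $z$, with $I=I(z)$, satisfies:

- **(R1)** $\partial_jf(z)\ne0$ for every $j\notin I$.
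- **(R2)** If $I\neq\emptyset$, the $|I|$-dimensional volume $v(\varepsilon)$ of $\{x\in E_I:f(x)\le f(z)+\varepsilon\}$ satisfies $v(\varepsilon)\sim c\varepsilon^\theta$ as $\varepsilon\to0$, for some $0<\theta\le\frac12$.

A regular $f$ has fewer than $2^D$ false minimizers, and each is the only minimizer of $f$ on its subspace. Local minima off the coordinate hyperplanes are unrestricted.

**Proposition 1**

The GWO is globally convergent on every regular $f$.

For almost every shift, this covers the shifted sphere and Rastrigin functions in the plane. In any dimension it covers $\sum_j|x_j-b_j|^q$ for almost every $b$, when $q\ge\max(2,2D-2)$.

Let $\mathcal X$ be the set of coercive $C^1$ functions on $\mathbb R^D$, with the complete metric $\min\{1,\sup|f-\tilde f|+\sup\|\nabla f-\nabla\tilde f\|\}$.

**Proposition 2**

(1) For every $D$, the GWO is globally convergent on every $f$ in a dense $G_\delta$ subset of $\mathcal X$. The same holds in the space of coercive continuous functions with the uniform metric.

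(2) Let $D\le2$, and let $f\in C^2$ satisfy $f(x)/\|x\|\to\infty$. For Lebesgue-almost every $b$, the GWO is globally convergent on $f_b(x)=f(x)+\langle b,x\rangle$.

**Remark 1**

Some exceptional set is necessary. For every $D$ there is a smooth coercive $f$ on which, for every $N$, both statements in (3.1) fail for an open set of initial populations.

**Proposition 3**

Suppose that $f$ has a unique minimizer $x_g$, with no zero coordinate, and that $f(x)-f^*\asymp\|x-x_g\|^\beta$ near $x_g$ for some $\beta>0$. Fix $R>0$ and $\bar f$ with $f^*<\bar f<\min\{f(x):\prod_jx_j=0\}$. Put $e_T=\|p_1(T)-x_g\|$. There are $c,C,T_0$, depending only on $f,\bar f,R$, with the following property.

Let $T\ge T_0$ and $t_0\le T/8$. Condition on any state at time $t_0$ in which $f(p_3)\le\bar f$ and all agents lie in $[-R,R]^D$. Then, for all $N\ge3$ and $u>0$,

$$\mathbb P_T\{e_T>u/T\}\le Ce^{-cN\min(u,u^D)}.\tag{3.2}$$

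If $D\ge2$ and $u/T<\|p_1(t_0)-x_g\|$, then also

$$\mathbb P_T\{e_T\le u/T\}\le CNu^D.\tag{3.3}$$

## 4. Probability-1 global convergence analysis of the original GWO

### 4.1 The sampling distribution revisited

Consider one coordinate of (2.1), with real numbers $x,p_1,p_2,p_3$ and $0<a\le2$. Let $y$ be the new coordinate and $h$ its density. Put

$$m=\tfrac13\sum_kp_k,\qquad n_k=|p_k|+|x-p_k|,\qquad w=\tfrac a3\sum_kn_k,\qquad M=\max(|x|,|p_1|,|p_2|,|p_3|)>0.$$

In [2], $h$ was shown to be symmetric and single-peaked on $(m-w,m+w)$. We need bounds that are uniform in the leaders.

**Lemma 1**

(1) $h(u)\ge c_0/(aM)$ whenever $|u-m|\le\frac56w$, where $c_0>0$ is absolute. If $a\ge\frac32$, this range contains every $u$ with $|u|\le M/12$ or $|u-x|\le|x|/4$.

(2) $|y|\le7M$, and $\mathbb E|y|\le\frac23|x|+5\max_k|p_k|$.

(3) Suppose that $\min_k|p_k|\ge\sigma\max_k|p_k|>0$. Then, with $C$ depending only on $\sigma$,

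$$\Big(1-\frac{C|u-m|}{aM}\Big)h(m)\le h(u)\le h(m)\le\frac C{aM}.$$

The next lemma is the key estimate. It limits how much smaller a new coordinate can be than that of the best leader, wherever the agent and the other leaders are.

**Lemma 2**

Let $a=2$ and $p_1\ne0$. There are absolute constants $\alpha>0$ and $\lambda<1$ such that

$$\mathbb E|y|^{-\alpha}\le\lambda(1+2\alpha)|p_1|^{-\alpha}.$$

### 4.2 Global searching ability with moving leaders

An agent can enlarge its own coordinates however the leaders move. It therefore has a route to any target in the corresponding subspace.

**Lemma 3**

Fix $I$ and $0<\delta\le R$. There are $n\ge2$, $c>0$ and Borel sets $G_1,\dots,G_{n-1}$ such that the following hold, conditionally on $\mathcal F_t$, whenever $a(t)\ge\frac32$ and the leaders lie in $[-R,R]^D$.

(1) An agent with $\|x_i(t)\|\le R$, and with $M_{ij}(t)\ge\delta$ for all $j\in I$, enters $G_1$ with probability at least $c$.

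(2) For $1<u<n$, an agent in $G_{u-1}$ enters $G_u$ with probability at least $c$.

(3) For Borel $S\subseteq E_I\cap[-R,R]^D$ and $0<\varepsilon\le1$, an agent in $G_{n-1}$ enters $\{x:x_I\in S,\ \|x_J\|\le\varepsilon\}$ with probability at least $c\,\mathrm{vol}_{E_I}(S)\,\varepsilon^{|J|}$.

**Lemma 4**

Let $T=\infty$. Almost surely, every cluster point $z$ of each of the three leaders satisfies $f(z)=L=\min_{E_{I(z)}}f$.

### 4.3 Escape from a false minimizer

Let $f$ be regular and $T=\infty$. Fix a false minimizer $z$, put $I=I(z)$, and subtract a constant so that $f(z)=0$. Write $g=f(p_1(t))$. Call the time $t$ *close* if $g>0$ and all leaders are within $\delta$ of $z$.

For agent $i$, with new position $y=x_i(t+1)$, put

$$\rho_i=\mathbb P\{f(y)<g\mid\mathcal F_t\},\qquad q_i=\mathbb P\{f(y)<0\mid\mathcal F_t\},\qquad\mu_i=\max_{j\in J}M_{ij}(t).$$

We call $f(y)<g$ a *record* and $f(y)<0$ an *escape*. Given $\eta\in(0,1)$, the agent is *active* if $\mu_i\ge\eta g$, and *passive* otherwise. For an active agent, escapes make up a fixed fraction of the records.

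**Lemma 5**

For every $\eta$ there is $c>0$ such that, if $\delta$ is small enough, $q_i\ge c\rho_i$ for every active agent at every close time.

For a passive agent, the coordinates in $J$ hardly affect whether a record occurs. Fix $j_0\in J$ and put

$$\Phi(x)=\big(\max(f(x),0)/|x_{j_0}|\big)^\alpha.$$

**Lemma 6**

Let $I\ne\emptyset$. There are $\eta\in(0,1)$ and $\lambda'<1$ such that, if $\delta$ is small enough, every passive agent at every close time satisfies $\rho_i\le Cg^\theta$ and

$$\mathbb E\big[\Phi(y)\mathbf 1_{\{f(y)<g\}}\mid\mathcal F_t\big]\le\lambda'\rho_i\,\Phi(p_1(t)).$$

**Proof of proposition 1**

By lemma 4, it suffices to show that $\mathcal E=\{L=f(z)\}$ has probability zero for each false minimizer $z$.

Almost surely on $\mathcal E$, all leaders converge to $z$ and no escape occurs. The point $z$ has a zero coordinate while $p_1(t)$ has none, so there are infinitely many records. In particular, all late times are close.

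If $I\ne\emptyset$, take $\eta$ from lemma 6. Take $\delta$ so small that lemmas 5 and 6 apply and that $\rho:=\sum_{i\text{ passive}}\rho_i\le1-\lambda'$ at close times. If $I=\emptyset$, then $g\le C\|p_1\|\le C\mu_i$ at close times, and we choose $\eta$ so that every agent is active.

We use Lévy's conditional Borel–Cantelli lemma [13, §12.15]: almost surely, events $B_{t+1}\in\mathcal F_{t+1}$ occur infinitely often exactly when $\sum_t\mathbb P(B_{t+1}\mid\mathcal F_t)=\infty$. It gives $\sum_t\sum_iq_i<\infty$ on $\mathcal E$. By lemma 5 and a second application, only finitely many records on $\mathcal E$ come from active agents. This settles the case $I=\emptyset$.

Now let $I\neq\emptyset$ and fix $t_0$. Let $\chi_t$ be the indicator that every $s\in[t_0,t)$ is close and that no active agent sets a record in the step from $s$ to $s+1$. Put $Z_t=\chi_t\Phi(p_1(t))$. If $t$ is not close, then $Z_{t+1}=0$. If $t$ is close, conditional independence of the agents and lemma 6 give

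$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t\Big(\prod_{i\text{ passive}}(1-\rho_i)+\lambda'\rho\Big)\le Z_t\Big(1-\rho+\frac{\rho^2}2+\lambda'\rho\Big)\le Z_t\Big(1-\frac{1-\lambda'}2\rho\Big).$$

If a passive agent exists, then $|p_{1j_0}|<\eta g$, so $\Phi(p_1)\ge1$. Summing over $t$ therefore yields

$$\mathbb E\Big[\sum_{t\ge t_0,\ t\text{ close}}\chi_t\,\rho(t)\ \Big|\ \mathcal F_{t_0}\Big]\le\frac{2Z_{t_0}}{1-\lambda'}<\infty.$$

Thus, on the event that $\chi_t=1$ for all $t\ge t_0$, there are almost surely only finitely many records. Up to a null set, these events cover $\mathcal E$ as $t_0$ varies. Hence $\mathbb P_\infty(\mathcal E)=0$. □

### 4.4 Generic objective functions

All the regularity conditions except (R2) can be obtained from a linear perturbation.

**Lemma 7**

Let $f\in C^1$, and let $Q$ be a closed cube centered at $0$. For almost every $b$ such that $f_b>f_b(0)$ on $\partial Q$, the following hold. For every $I$, the function $f_b$ has a unique minimizer $z^I$ on $E_I\cap Q$. Its support is $I$, and $\partial_jf_b(z^I)\ne0$ for $j\notin I$. The $2^D$ values $f_b(z^I)$ are distinct.

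**Proof of proposition 2**

(2) Apply lemma 7 to the cubes $[-n,n]^D$, $n\ge1$. Condition (R2) concerns only coordinate axes. By Sard's theorem, for almost every $b$ the critical points of the restriction of $f_b$ to an axis are nondegenerate. So $\theta=\frac12$, and proposition 1 applies.

(1) Fix $N$, a leader rule and an integer $K\ge1$. Consider the initial populations whose coordinates have moduli in $[1/K,K]$, with any resolution of initial ties. Let $\mathcal U_{N,K}$ be the interior of the set of $f$ for which

$$\mathbb P_\infty\{L<f^*+1/K\}\ge1-1/K\tag{4.1}$$

holds from all these populations. The GWO is globally convergent on $\bigcap_{N,K}\mathcal U_{N,K}$. By Baire's theorem, it suffices to show that each $\mathcal U_{N,K}$ is dense.

*Approximation.* Take $f\in\mathcal X$. In the continuous case, first approximate uniformly by such an $f$. Choose a centered cube $Q$ such that $f>1+\max_{[-K,K]^D}f$ outside its interior. Using a cutoff, make an arbitrarily small change in $\mathcal X$ so that $f$ is a nonconstant polynomial on $Q$ and has the properties in lemma 7. Its false minimizers are then the points $z^I$ with $|I|<D$.

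For each $z=z^I$ with $0<|I|<D$, put

$$P(x)=f(z)+\langle\nabla f(z),x-z\rangle+\|x_I-z\|_2^{2D}.$$

Replace $f$ by $f+\psi((x-z)/r)(P-f)$, where $\psi$ is smooth, $0\le\psi\le1$, $\psi=1$ near $0$, and $\psi=0$ outside the unit ball. The change is $O(r)$ in $\mathcal X$.

For small $r$, the modified ball meets $E_{I'}$ only if $I'\supseteq I$. On $E_I$, both $f$ and $P$ have their unique minimum at $z$. If $I'\supsetneq I$, the minimum on $E_{I'}$ is strictly lower and is unaffected. The resulting function $f_0$ is therefore regular, with $\theta=|I|/(2D)$ at $z^I$.

The level sets of $f_0$ in $Q$ are null. Indeed, $f_0$ is a nonconstant polynomial off the modified balls and has nonzero gradient on them.

*Stability.* We claim that $f_0\in\mathcal U_{N,K}$. Otherwise there are $f_n\to f_0$ and initial populations violating (4.1). Along a subsequence, the populations converge and the indices of the initial leaders are constant. The limit is a valid initial state for $f_0$.

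Drive all runs by the same coefficients $A_k,C_k$. Each new position has a density, given the past and the agents examined before it. The level sets of the leaders lie in $Q$ and are null. So in the $f_0$-run, almost surely, no comparison with a leader is a tie.

By induction on $t$, all comparisons up to a fixed time $t$ agree for large $n$, and the positions up to that time converge. Also $\min f_n\to\min f_0$. By Fatou's lemma, the lower limit of the probabilities in (4.1) is at least

$$\mathbb P_\infty\{f_0(p_1(t))<\min f_0+1/K\}.$$

This tends to 1 as $t\to\infty$ by proposition 1, a contradiction. □

## 5. Convergence rate and discussions

The rate rests on a drift and minorization argument of the standard kind [14], arranged so that all $N$ agents contribute although they share their leaders.

Suppose that the agents at time $t_0$, and the leaders from then on, lie in $[-R,R]^D$. Put $V(x)=\|x\|_1/(5DR)$ and $G_0=\{V\le24\}$.

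**Lemma 8**

Let $G_1,\dots,G_n$ be Borel sets, let $\pi_1,\dots,\pi_n\in(0,1]$ have product $\pi$, and let $H_t\in\mathcal F_t$ for $t_0\le t_1\le t<t_2$. Suppose that on $H_t$ every agent in $G_{u-1}$ enters $G_u$ with conditional probability at least $\pi_u$, for each $u$. Then the probability that all $H_t$ hold and no agent visits $G_n$ during $(t_1,t_2]$ is at most

$$\exp\Big(-\frac{\pi N}6\big(\lfloor(t_2-t_1)/n\rfloor-3\big)\Big).$$

Lemmas 3 and 8 also apply to frozen leaders with $\max_k|p_{kj}|>0$ for every $j$. A bounded target $S$ is then missed with probability at most $e^{-cNT\,\mathrm{vol}(S)}$ for large $T$. This is the convergence theorem of [3] with a rate.

The starting condition of proposition 3 holds in two natural situations.

(1) Under uniform initialization in a box around $x_g$, it holds at $t_0=1$ except with probability exponentially small in $N$. No regularity is needed.

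(2) If the GWO is globally convergent on $f$, it holds at a large fixed $t_0$ with probability close to 1, by lemma 4 and the coupling in section 3.1. For $D\ge2$, both $Te_T$ and its reciprocal are then bounded in probability as $T\to\infty$, from every initial population that does not contain $x_g$.

## 6. Conclusion

The original GWO converges globally with probability 1 on regular objectives, and hence on generic $C^1$ objectives in every dimension. Under the conditions of proposition 3, with $D\ge2$, its final error has exact order $N^{-1/D}T^{-1}$.

For $D\ge3$, the genericity proved here is that of Baire category. A nondegenerate minimum on a subspace of dimension $d$ has $\theta=d/2$, so (R2) admits it only when $d=1$. In particular, probability-1 convergence with fixed $N$ on the shifted sphere in dimension at least three remains open.

## Appendix

### Proof of lemma 1

Put $d_k=|C_kp_k-x|$ and $W=\frac a3\sum_kd_k$. Given $C_1,C_2,C_3$, the variable $y-m$ is a linear functional of a uniform point of a three-dimensional cube. So the conditional density $\tilde h$ of $y$ is symmetric about $m$, with support $[m-W,m+W]$. By Brunn's theorem on parallel sections of a convex body [15], $\tilde h^{1/2}$ is concave on that support. The largest of the three uniform summands has half-width at least $W/3$. Hence

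$$\frac1{2W}\le\tilde h(m)\le\frac3{2W},\qquad\Big(1-\frac{|u-m|}W\Big)_+^2\,\tilde h(m)\le\tilde h(u)\le\tilde h(m).\tag{A.1}$$

(1) As a function of $C_k$, the quantity $d_k$ is $n_k$-Lipschitz and attains its maximum $n_k$ at an endpoint of $[0,2]$. So $\frac{11}{12}w\le W\le w$ with probability at least $24^{-3}$. Now (A.1) and $w\le3aM$ give the density bound.

Each of $|m|$, $|x|$, $|x-m|$ and $M/3$ is at most $w/a$. Both stated ranges therefore satisfy $|u-m|\le\frac54w/a$, which is at most $\frac56w$ when $a\ge\frac32$.

(2) Put $\bar A=\frac13\sum_kA_k$. Since $\big|d_k-|x|\big|\le2|p_k|$, we have $|y|\le|\bar A||x|+5\max_k|p_k|$. Moreover $|\bar A|\le2$ and $\mathbb E\bar A^2=a^2/9$.

(3) We have $\mathbb P\{d_k\le\tau n_k\}\le4\tau$. Indeed, if $|p_k|\ge n_k/4$, this follows from $\mathbb P\{d_k\le s\}\le s/|p_k|$. Otherwise $d_k\ge n_k-2|p_k|>n_k/2$.

Since $n_k\ge\sigma M$, it follows that $\mathbb P\{W\le\tau aM\}\le(12\tau/\sigma)^3$. Thus $\mathbb EW^{-2}\le C(aM)^{-2}$. By (A.1), $h(m)\le C/(aM)$ and $0\le h(m)-h(u)\le3|u-m|\,\mathbb EW^{-2}$. Finally, $h(m)\ge c_0/(aM)$ by (1). □

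### Proof of lemma 2

By scaling and reflection, assume $p_1=1$. Put $d=\min(2,\max_kd_k)$ and $F_k(s)=\mathbb P\{d_k\le s\}$. Note that $F_1(s)\le s$.

We first show that, for $x>0$,

$$\int_0^xF_k(s)^2\,ds\le\tfrac37x.\tag{A.2}$$

For this, rescale to $x=1$ and write $p$ for the rescaled $p_k$. If $p\le\frac12$ or $p\ge1$, then $F_k(s)\le s$ for $s<1$, so the integral is at most $\frac13$. If $\frac12<p<1$, then $F_k(s)=(s+\min(s,2p-1))/(2p)$, and the integral equals

$$\frac{2p^3-(2p-1)^3}{3p^2}.$$

This is at most $\frac37$ exactly when $42p^3-75p^2+42p-7\ge0$. With $p=\frac34+\tau$ and $|\tau|\le\frac14$, the cubic is

$$\tfrac1{32}+\tfrac38\tau+\tfrac{39}2\tau^2+42\tau^3\ \ge\ \tfrac1{32}+\tfrac38\tau+9\tau^2\ \ge\ \tfrac1{32}-\tfrac1{256}>0.$$

This proves (A.2). By the Cauchy–Schwarz inequality, $\int_0^xF_2F_3\le\frac37x$.

Next we show that $\mathbb E\ln d\ge-\frac{29}{49}$.

If $x\le0$, then $d\ge C_1$, so $\mathbb E\ln d\ge\ln2-1$.

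If $x>1$, then, because $F_2F_3$ is nondecreasing,

$$\mathbb E\ln d\ge-\int_0^1\frac{F_1F_2F_3}s\,ds\ge-\int_0^1F_2F_3\,ds\ge-\tfrac37.$$

If $0<x\le1$, then $d_1\le2$, and $F_1(s)=s$ for $s\le x$. Also

$$\mathbb E\ln d_1=\tfrac12\big(x\ln x+(2-x)\ln(2-x)\big)-1\ge\tfrac12(1-x)^2-1,$$

since the second derivative in $x$ is at least 1. Therefore

$$\mathbb E\ln d=\mathbb E\ln d_1+\int_0^2\frac{F_1(1-F_2F_3)}s\,ds\ge\tfrac12(1-x)^2-1+\tfrac47x\ge-\tfrac{29}{49}.$$

Now condition on $C_1,C_2,C_3$ and on the two coefficients $A_k$ that do not multiply the largest $d_k$. Then $y$ is uniform on an interval of half-length at least $\frac23d$. So $|y|$ stochastically dominates $\frac23dU$, where $U\sim U[0,1]$ is independent of $d$. The variable $Y=\ln(\frac23dU)$ satisfies

$$\mathbb EY\ge-\ell,\qquad\ell=1+\ln\tfrac32+\tfrac{29}{49}<2,$$

because $\ln\frac32<0.406<\frac{20}{49}$.

Moreover, $Y\le1$, and $\mathbb Ee^{-Y/2}$ is bounded by an absolute constant because $\mathbb P\{d\le s\}\le s$. Taylor's formula gives $\mathbb Ee^{-\alpha Y}\le1+\ell\alpha+C\alpha^2$ for $0<\alpha\le\frac14$, with $C$ absolute. For a small fixed $\alpha$ this is strictly less than $1+2\alpha$. □

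### Proof of lemma 3

Put $\ell_u=(9/8)^{u-1}\delta/24$ and

$$G_u=\{x:\|x\|\le7^uR,\ |x_j|\ge\ell_u\text{ for all }j\in I\}.$$

Choose $n$ with $\ell_{n-1}\ge12R$. The norm bounds hold automatically by lemma 1(2), and the coordinates are conditionally independent. Apply lemma 1(1) as follows.

For (1), use the interval $[\delta/24,\delta/12]$. For (2), use the segment from $\frac98x_j$ to $\frac54x_j$. For (3), use $[-R,R]$ when $j\in I$, and the interval $|u|\le\min(\varepsilon,M_{ij}/12)$ when $j\in J$. □

### Proof of lemma 4

Let $\mathcal C$ be the set of cluster points of the agents' trajectories. Fix $I$, an agent $i$ and an integer $K$. Let $H_t$ be the event that $\|x_i(t)\|\le K$ and $M_{ij}(t)\ge1/K$ for all $j\in I$.

For each open set $O$ meeting $E_I$, lemma 3 gives $n$ and $c$ with $\mathbb P\{x_i(t+n)\in O\mid\mathcal F_t\}\ge c$ on $H_t$. Apply the conditional Borel–Cantelli lemma along the residue classes modulo $n$, with $O$ in a countable base. Almost surely, for all $I,i,K$, if $H_t$ occurs infinitely often then $E_I\subseteq\mathcal C$. In particular, $z\in\mathcal C$ implies $E_{I(z)}\subseteq\mathcal C$, so $\mathcal C$ is connected.

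Leaders are past positions of agents. So their cluster points lie in $\mathcal C$, unless some position remains a leader forever. Such a position has no zero coordinate. Also $\liminf_t\|x_1(t)\|<\infty$ almost surely, by lemma 1(2) and Fatou's lemma. In that case, therefore, $\mathcal C=\mathbb R^D$. In both cases $\mathcal C$ contains all cluster points of the leaders.

Put $L_k=\lim_tf(p_k(t))$. The interval $f(\mathcal C)$ contains $L_1,L_2,L_3$. If $L_{k-1}<L_k$, choose a point of $\mathcal C$ whose value lies strictly between them. By (L2), a sufficiently late visit near this point gives $f(p_k)<L_k$, which is impossible. Hence every $L_k$ equals $L$. Since $f\ge L$ on $\mathcal C$, the lemma follows. □

### Proof of lemma 5

Choose $R\ge1$ with $\{f\le1\}\subseteq[-R,R]^D$, and let $\Gamma$ be a Lipschitz constant of $f$ on this cube. Take $\delta\le\frac14$ so small that $g\le1$ at close times.

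Let $H$ be the maximum of the conditional density of $y_I$. By lemma 1(3), for small $\delta$ we have $H\le C$, and the density at $u\in E_I$ is at least

$$\big(1-C(\|u-z\|+\delta)\big)H\tag{A.3}$$

for $u$ near $z$. These bounds are uniform in the position of the agent. By (R2), $v(\varepsilon)\asymp\varepsilon^\theta$ on every bounded range of $\varepsilon>0$. If $I=\emptyset$, read $H=v=1$ and $\theta=0$.

Choose $r\in(0,1)$, and then $\delta\le r$, so small that two properties hold on the $r$-ball about $z$. The bound (A.3) is at least $H/2$. Each $\partial_jf$, $j\in J$, has constant sign and modulus at least some $\gamma>0$. Put

$$M_j'=\min(M_{ij},r),\qquad\mu'=\min(\mu_i,r),\qquad\omega=\prod_{j\in J}M_j'/M_{ij}.$$

*Lower bound on $q_i$.* By lemma 1(1), with probability at least $c\omega$, every $y_j$ with $j\in J$ has sign opposite to $\partial_jf(z)$ and modulus in $[M_j'/24,M_j'/12]$. If also $\|y_I-z\|\le r$, then $f(y)\le f(y_I)-\gamma\mu'/24$.

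Choose $c_1<\gamma/24$ so small that $E_I\cap\{f\le c_1r\}$ lies in the $r$-ball. This is possible because $z$ is the unique minimizer on $E_I$. By independence,

$$q_i\ge c\,\omega H\,v(c_1\mu')\ge c\,\omega H(\mu')^\theta.$$

*Upper bound on $\rho_i$.* A record has $\|y\|\le R$. For an active agent it therefore satisfies

$$f(y_I)\le g+\Gamma\|y_J\|\le\min(1,\mu_i/\eta)+\Gamma\min(R,7\mu_i)\le C\mu'.$$

For $j\in J$ we have $\mathbb P\{|y_j|\le R\mid\mathcal F_t\}\le CM_j'/M_{ij}$. This is trivial if $M_{ij}<1$. Otherwise every $d_k\ge M_{ij}-2\delta\ge M_{ij}/2$, so the density of $y_j$ is at most $3/(2M_{ij})$.

By independence, $\rho_i\le C\omega H(\mu')^\theta$. The two bounds prove the lemma. □

### Proof of lemma 6

Keep $R,\Gamma,H$ from the previous proof. Take $\eta\le\frac17$ with $\xi:=7\Gamma\eta<1$. For a passive agent, $\|y_J\|<7\eta g$. So $|f(y)-f(y_I)|<\xi g$ whenever either value is at most $g$. Hence

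$$\{f(y_I)\le(1-\xi)g\}\subseteq\{f(y)<g\}\subseteq\{f(y_I)\le(1+\xi)g\}.$$

This gives $\rho_i\le Cg^\theta$. With (A.3), it also gives $\rho_i\ge(1-o(1))H\,v((1-\xi)g)$, where $o(1)$ is uniform as $\delta\to0$.

Since $y_I$ and $y_{j_0}$ are conditionally independent, lemma 2 bounds the expectation in the statement by

$$\lambda(1+2\alpha)\,|p_{1j_0}|^{-\alpha}\,H\int_0^{(1+\xi)g}(\varepsilon+\xi g)^\alpha\,dv(\varepsilon).$$

By (R2), $v(gs)/v(g)\to s^\theta$ as $g\to0$. The ratio of this bound to $\rho_i\Phi(p_1)$ is therefore at most

$$\lambda(1+2\alpha)(1-\xi)^{-\theta}\int_0^{1+\xi}(s+\xi)^\alpha\,\theta s^{\theta-1}\,ds+o(1).$$

As $\xi\to0$, the main term tends to $\lambda(1+2\alpha)\theta/(\theta+\alpha)$. This is at most $\lambda$, because $\theta\le\frac12$. Fix $\lambda'\in(\lambda,1)$, and choose first $\eta$ and then $\delta$ small enough. □

### Proof of lemma 7

The function $\phi_I(b)=\min_{E_I\cap Q}f_b$ is concave and Lipschitz, and depends only on $b_I$. Every minimizer is a supergradient of it. So for almost every $b_I$ the minimizer is unique, and $z^I=\nabla\phi_I(b)$.

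For $j\notin I$ and fixed $b_I$, the equation $\partial_jf(z^I)+b_j=0$ holds for just one value of $b_j$. By Fubini's theorem it fails for almost every $b$.

By the assumption on $\partial Q$, the point $z^I$ is interior to $Q$, so $\partial_jf_b(z^I)=0$ for $j\in I$. If its support were $I'\subsetneq I$, then $z^I=z^{I'}$, which contradicts the previous paragraph.

Finally, for $I\ne I'$, the gradient $z^I-z^{I'}$ of $\phi_I-\phi_{I'}$ is nonzero for almost every $b$ under consideration. A Lipschitz function has zero gradient almost everywhere on its zero set. So $\phi_I(b)\ne\phi_{I'}(b)$ for almost every such $b$. □

### Proof of lemma 8

Put $\eta=\pi/6$ and $V_k=3+(2/3)^k(V-3)\ge0$. By lemma 1(2),

$$\mathbb E[V_k(x_i(t+1))\mid\mathcal F_t]\le V_{k+1}(x_i(t)).$$

For a block of $n$ steps starting at time $s$, and $0\le u\le n$, define

$$Y_i(u)=1+\eta V_{n-u}(x_i(s+u))-\pi_{u+1}\cdots\pi_n\,\mathbf 1_{G_u}(x_i(s+u))\ge0.$$

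On $H_{s+u}$, the conditional mean of $Y_i(u+1)$ is at most $Y_i(u)$. The agents are conditionally independent in each step. So $\prod_iY_i(u)$, multiplied by the indicator of $H_s\cap\dots\cap H_{s+u-1}$, is a supermartingale in $u$.

Write $V=V(x_i(s))$. Treating $V\le24$ and $V>24$ separately gives

$$Y_i(0)\le1+\eta\big(3+\tfrac23V\big)-6\eta\,\mathbf 1_{\{V\le24\}}\le1-\eta+\tfrac56\eta V\le(1-\eta)(1+\eta V).$$

If agent $i$ ends the block outside $G_n$, then $Y_i(n)=1+\eta V(x_i(s+n))$. Iterating over the blocks bounds the probability in question by

$$(1-\eta)^{N\lfloor(t_2-t_1)/n\rfloor}\;\mathbb E\prod_i\big(1+\eta V(x_i(t_1))\big).$$

The process $\prod_i(1+\eta V_{t_1-t}(x_i(t)))$, $t_0\le t\le t_1$, is also a supermartingale. So the last expectation is at most $(1+3\eta)^N$. □

### Proof of proposition 3

Enlarge $R$ so that $[-R,R]^D$ contains $\{f\le\bar f\}$ and the unit ball about $x_g$. Choose $\delta\in(0,1]$ so that all coordinates of points in $\{f\le\bar f\}$ have modulus at least $\delta$. Put $\varphi=(f-f^*)^{1/\beta}$ and $r(t)=\varphi(p_3(t))$. There is $\Lambda\ge1$ such that

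$$\Lambda^{-1}\|x-x_g\|\le\varphi(x)\le\Lambda\|x-x_g\|\quad\text{on }[-R,R]^D.$$

Put $\zeta=1/(4\Lambda^2)$. For $r\le1$ and $k=1,2,3$, define the shells

$$Q_k(r)=\{x:\zeta^{4-k}r\le\|x-x_g\|\le2\zeta^{4-k}r\}.$$

They have volume at least $cr^D$ and lie within $r/2$ of $x_g$. The values of $\varphi$ increase from each shell to the next and are at most $r/2$. By (L3), visits to the three shells in order force $\varphi(p_3)\le r/2$.

Put $\varepsilon=\delta/(3\Lambda)$, $r_n=\varepsilon n/T$ and $B_n=\{r(T-n)\le r_n\}$.

*Early stage.* Apply lemma 3, with full support and radius $120DR$, and lemma 8 to the shells $Q_k(\varepsilon/2)$ in three consecutive thirds of $[T/8,T/4]$. For large $T$ this gives

$$\mathbb P(B_n^c)\le3e^{-cNT}\qquad(T/4\le n<T/2).$$

*Late stage.* Let $12\le n<T/4$ and $T-2n\le t<T-n$, so that $2n/T<a(t)\le4n/T$. On $B_{2n}$, the leaders are within $2\Lambda r_n$ of $x_g$. Every point $x$ of the $r_n$-ball about $x_g$ then satisfies, in each coordinate,

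$$|x_j-m|\le3\Lambda r_n\le a(t)\delta/2\le w/2.$$

By lemma 1(1), an agent in $G_0$ has density at least $cr_n^{-D}$ on this ball. Apply lemma 8 with blocks of length one. For each Borel subset $S$ of the ball, and each window of $\lfloor n/3\rfloor$ steps in this range,

$$\mathbb P\{B_{2n}\text{ holds and }S\text{ is not visited in the window}\}\le\exp\big(-cNn\,\mathrm{vol}(S)\,r_n^{-D}\big).\tag{A.4}$$

Using the shells $Q_k(2r_n)$ in three consecutive windows gives $\mathbb P(B_{2n}\setminus B_n)\le3e^{-cNn}$. Sum over $n,2n,4n,\dots$ until the index reaches $[T/4,T/2)$. This yields

$$\mathbb P(B_n^c)\le Ce^{-cNn}\qquad(12\le n<T/2).\tag{A.5}$$

*Proof of (3.2).* Since $e_T\le2R$, assume $u\le2RT$.

If $u\ge12\Lambda\varepsilon$, take $n=\min(\lfloor u/(\Lambda\varepsilon)\rfloor,\lceil T/4\rceil)$, so that $n\ge cu$. On $B_n$ we have $e_T\le\Lambda r_n\le u/T$, and (A.5) applies.

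If $u<12\Lambda\varepsilon$, use (A.4) with $n=12$ and with $S$ the ball of radius $u/(\Lambda^2T)$ about $x_g$. A visit to $S$ forces $e_T\le u/T$. The failure probability is at most $\mathbb P(B_{24}^c)+e^{-cNu^D}$, which is at most $Ce^{-cNu^D}$ because $u$ is bounded.

*Proof of (3.3).* By lemma 1(3) with $\sigma=\delta/R$, each new position after $t_0$ has conditional density at most $(C/a(t))^D$. The event $e_T\le u/T$ requires such a position within $u/T$ of $x_g$. For $D\ge2$, its probability is at most

$$N\Big(\frac{2u}T\Big)^D\sum_{t<T}\Big(\frac{CT}{T-t}\Big)^D\le CNu^D.\qquad□$$

### Proof of remark 1

First run the GWO on $f(x)=\|x\|_2^2$. Put $r(t)=\|p_3(t)\|_2$ and $X(t)=\|x_1(t)\|_1/(5D)$. By lemma 1(2),

$$\mathbb E[X(t+3)\mid\mathcal F_t]\le\tfrac23X(t)+3r(t).$$

Suppose that $t+3\le T/4$ and $X(t)\le24r$, where $r=r(t)$. During the next three steps, all $M_{1j}\le Cr$. As long as $\|p_3\|_2>r/2$, some coordinate has $M_{1j}\ge r/(2D)$.

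Put $s_k=4^{k-4}r/(24D)$. By lemma 1(1), with probability at least $c$, the $k$th step puts that coordinate of agent 1 in $[s_k,2s_k]$ and all others in $[-s_k/D,s_k/D]$. Then $s_k\le\|x_1\|_2\le3s_k$. By (L3), $r(t+3)\le r/2$ with conditional probability at least some $\pi>0$ depending only on $D$.

Put $\eta=\pi/12$ and $Z=r+\eta X$. The two cases in the proof of lemma 8 give $\mathbb E[Z(t+3)\mid\mathcal F_t]\le(1-\eta)Z(t)$ whenever $t+3\le T/4$. Hence $\mathbb Er(t)\le Cs\,e^{-c\min(t,T/4)}$, where $s=\max_i\|x_i(1)\|$.

Summing lemma 1(2) over time now gives $\sum_{t\le T}\mathbb E\|x_i(t)\|\le Cs$, uniformly in $T\le\infty$. For small $s$, Markov's inequality shows that with probability at least $\frac12$ no agent ever leaves $[-1,1]^D$.

Finally, change $f$ smoothly outside this cube, keeping it coercive, so that $f^*=-1$. On the same event the run is unchanged and never reaches $S_{1/2}$. □

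## Reference

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software, 69 (2014) 46-61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I, preprint, 2022.

[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] F. J. Solis, R. J.-B. Wets, Minimization by random search techniques, Mathematics of Operations Research, 6 (1981) 19-30.

[5] M. Zhang, D. Long, X. Wang, J. Yang, Research on convergence of grey wolf optimization algorithm based on Markov chain, Acta Electronica Sinica, 48 (2020).

[6] L. Sun, B. Feng, T. Chen, Global convergence analysis of grey wolf optimization algorithm based on martingale theory, Control and Decision, 37 (2022).

[7] P. Niu, S. Niu, N. Liu, L. Chang, The defect of the Grey Wolf optimization algorithm and its verification method, Knowledge-Based Systems, 171 (2019) 37-43.

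[8] J. Kudela, The evolutionary computation methods no one should use, arXiv:2301.01984, 2023.

[9] X. Zhou, Stagnation in evolutionary algorithms: convergence ≠ optimality, arXiv:2505.01036, 2025.

[10] M. Schmitt, R. Wanka, Particle swarm optimization almost surely finds local optima, Theoretical Computer Science, 561 (2015) 57-72.

[11] A. Raß, M. Schmitt, R. Wanka, Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis, arXiv:1504.08241, 2015.

[12] R. Vrabel, Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization, arXiv:2612.01385, 2026.

[13] D. Williams, Probability with Martingales, Cambridge University Press, 1991.

[14] S. P. Meyn, R. L. Tweedie, Markov Chains and Stochastic Stability, 2nd ed., Cambridge University Press, 2009.

[15] R. J. Gardner, The Brunn-Minkowski inequality, Bulletin of the American Mathematical Society, 39 (2002) 355-405.
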